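# Population Control meets the Optimal Regret: the Noisy Quadratic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study test-based population size adaptation (TBPSA) on positive definite quadratics with additive Gaussian noise. TBPSA is credited with the optimal simple regret $O(1/T)$ after $T$ evaluations. We prove that this rate has probability zero, and we compute the exact regret exponent. It never exceeds $4/5$, and with the published parameters it equals $1/(3d+2)$ on the $d$-dimensional sphere. The cause is the log-averaging of step-sizes. We then prove that population control does reach $O(1/T)$ in probability, on every such quadratic and from every initial state, if step-sizes are averaged arithmetically, the test is one-sided, and the test window and the minimal population are large enough.

## 1 Introduction

### 1.1 Population control

Population control enlarges the population of an evolution strategy (ES) whenever a statistical test detects no progress. Hellwig and Beyer [12] introduced it for noisy optimization, and TBPSA is its variant in Nevergrad [16]. The aim is to improve the simple regret after $T$ evaluations from order $1/\sqrt T$ to
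$$\text{simple regret}=O(1/T).\tag{1}$$
Cauwet and Teytaud [7] state that TBPSA reaches Eq. 1. This is the background of their noise-free study, in which TBPSA leaves plateaus because its log step-size is a martingale there. To our knowledge, Eq. 1 has been neither proved nor refuted for an ES with population control.

### 1.2 Noisy optimization

We minimize
$$f(x)=x^\top Ax,\qquad A=\operatorname{diag}(a_1,\dots,a_d),\qquad 0<a_1\le\dots\le a_d,$$
from evaluations corrupted by independent standard Gaussian noise. Translation, rotation and rescaling reduce any positive definite quadratic with any positive noise variance to this case. The simple regret of a recommendation $x$ is $f(x)$.

We show that the way step-sizes are averaged decides whether Eq. 1 can hold. With log-averaging, selection slowly drives the step-size to zero, and the regret is polynomially worse than $1/T$ (Theorem 1). With arithmetic averaging, the step-size can settle at a positive value, and Eq. 1 is reached (Theorem 2).

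### 1.3 Known Convergence Results

#### 1.3.1 Convergence in the noise-free case.

Linear convergence of step-size adaptive ES with recombination is known on classes of scaling-invariant functions [19] and near local minima [9]. These results concern a fixed population and other step-size rules. Hansen [11] analyzed, on linear functions, how mutation and recombination bias a self-adapted log step-size.

#### 1.3.2 Convergence in the noisy case.

The rate $1/T$ is minimax optimal on quadratics. Stochastic gradient methods attain or approach it [8, 18], and so does a dedicated comparison-based estimator [6]. An ES whose step-size scales like the distance to the optimum cannot beat the exponent $1/2$ [1]. Whether large mutations with small inherited steps [3] let an ES reach the exponent $1$ is asked in [2].

The closest work is that of Hellwig and Beyer [4, 12, 13]. Their pcCMSA-ES averages step-sizes arithmetically. They observed the rate $1/T$ and explained it by a positive steady-state step-size, using progress-rate approximations for large dimension. Theorem 2 proves that this mechanism works in every finite dimension, for the random process itself. It uses the test of TBPSA and no covariance adaptation.

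### 1.4 Optimization Algorithms

#### 1.4.1 TBPSA: log-averaged step-sizes.

The state at generation $n$ consists of a parent $x_n$, a step-size $\sigma_n>0$ and an integer $\mu_n\ge\mu_{\min}\ge1$. For $i\le\lambda_n=4\mu_n$, the algorithm samples
$$S_{n,i}=e^{\tau N_{n,i}},\qquad X_{n,i}=x_n+\sigma_nS_{n,i}Z_{n,i},\qquad Y_{n,i}=f(X_{n,i})+\xi_{n,i}.$$
Here $\tau>0$, and $N_{n,i},\xi_{n,i}\in\mathbb R$ and $Z_{n,i}\in\mathbb R^d$ are independent standard Gaussians. Writing $\langle\cdot\rangle$ for the average over the $\mu_n$ offspring with smallest $Y_{n,i}$, the update is
$$x_{n+1}=\langle X\rangle,\qquad \sigma_{n+1}=\sigma_n\exp\langle\log S\rangle.$$

The population is constant on consecutive blocks of $L\ge2$ generations. After each block, the sample means and unbiased sample variances of its first and last generations give
$$t=\frac{\sqrt\lambda\,(\bar Y_{\rm first}-\bar Y_{\rm last})}{\sqrt{s^2_{\rm first}+s^2_{\rm last}}}.$$
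Progress is declared if $t\ge2$ (one-sided test) or if $|t|\ge2$ (two-sided test). The next block uses $\mu^+=\max(\mu_{\min},\lfloor2^{-1/4}\mu\rfloor)$ if progress is declared, and $\mu^+=2\mu$ otherwise. In all cases $\mu/2\le\mu^+\le2\mu$.

The recommendation after $T_n=\sum_{k<n}\lambda_k$ evaluations is $x_n$. The parameters in [7] are $\tau=1$, $L=5$ and $\mu_{\min}\ge d$. That description leaves the rounding and the schedule of tests implicit, and we fix them as above.

#### 1.4.2 Arithmetic TBPSA.

Arithmetic TBPSA uses the one-sided test and the step-size recombination of [12], namely $\sigma_{n+1}=\sigma_n\langle S\rangle$. Everything else is unchanged.

## 2 Can population control reach the optimal regret?

After estimates common to both algorithms, we treat two cases:

- Log-averaging. The step-size decays like $n^{-1/2}$, the test keeps the budget polynomial in $n$, and Eq. 1 fails.
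- Arithmetic averaging. The step-size stabilizes, the population grows exponentially, and Eq. 1 holds.

We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, and $P_n,E_n$ for conditioning on the past at time $n$. Positive constants $c,C$ may change between lines. Along a run, $O(\cdot)$ and $\asymp$ refer to large $n$, with constants that may depend on the run. Martingales are only required to have increments with finite conditional moments.

We use Burkholder's inequality, its conditional (Rosenthal) form, and three classical facts [10, 17].

- **(M1)** A martingale converges almost surely on the event that its conditional variances are summable.
- **(M2)** For every event $\mathcal E$ determined by the run, $P_n(\mathcal E)\to1_{\mathcal E}$ almost surely.
- **(M3)** If nonnegative adapted sequences satisfy $E_kU_{k+1}\le U_k-A_k+B_k$, then $\sum A_k<\infty$ almost surely on $\{\sum B_k<\infty\}$.

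### 2.1 One generation contracts the parent, up to sampling error

Fix a state $(x,\sigma,\mu)$. Primes denote the next generation, and $(N,S,Z,X,\xi)$ is a generic offspring. Constants in this subsection do not depend on $L$ or $\mu_{\min}$. Put
$$V=|x|^2+\sigma^2,\qquad u=\sigma^2V,\qquad b=\tau^2\operatorname{tr}A,$$
$$D=f(X)-f(x)=2\sigma S\,x^\top AZ+\sigma^2S^2f(Z).$$
Then $\sigma^2\le\sqrt u$ and $\|D\|_p\le C_p\sqrt u$. Let $q$ be the first quartile of $D+\xi$.

Let $Q$ be the $\mu$-th smallest of the values $D_i+\xi_i$, $2\le i\le\lambda$, and let $J$ be its index. Offspring 1 is selected exactly when $D_1+\xi_1<Q$. Below, $H$ is a function of $(N,Z)$ with all moments finite. Exchangeability gives
$$E\langle H\rangle=4E[Hw(D)],\qquad w(v)=E\,\Phi(Q-v).\tag{2}$$
For convex $\phi\ge0$, Jensen's inequality gives
$$E\phi(\langle H\rangle)\le4E\phi(H).\tag{3}$$
Thus all moments of $|x'-x|/\sigma$, $\sigma'/\sigma$ and $\sigma/\sigma'$ are bounded uniformly in the state, for both algorithms.

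**Lemma 1.** *Fix $R$ and $H$. The following hold uniformly over $\mu\ge1$ and $u\le R$.*

*(a) $h:=E\varphi(Q)\ge c$.*

*(b) $\|\langle H\rangle-E\langle H\rangle\|_4\le C\mu^{-1/2}$.*

*(c) $|E\langle H\rangle-4E[H\Phi(q-D)]|\le C\mu^{-1/2}$.*

*(d) If $u$ is small enough, $\operatorname{Var}\langle SZ_j\rangle\ge c/\mu$ for each coordinate $j$.*

**Proof:** Choose $K$ with $P(|D+\xi|>K)\le1/100$. The event $|Q|>K$ requires $\mu$ values outside $[-K,K]$, so its probability is at most $2^{4\mu}100^{-\mu}\le2^{-\mu}$. This gives (a).

The density $E\varphi(y-D)$ of $D+\xi$ is at least $c$ on $[-K,K]$. Hence $E[H^4\mid D+\xi=y]\le C$ there, and
$$EH_J^4\le C+(\lambda EH^8)^{1/2}2^{-\mu/2}\le C.$$
Now
$$\mu\langle H\rangle=F_0+(H_1-H_J)1\{D_1+\xi_1<Q\},\tag{4}$$
where $F_0$ does not depend on offspring 1. The same decomposition holds for every offspring. Revealing the offspring one at a time therefore gives martingale increments bounded in $L^4$, and Burkholder's inequality yields (b).

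The distribution function of $D+\xi$, evaluated at $Q$, has law $\mathrm{Beta}(\mu,3\mu)$, with mean $1/4$ and variance at most $1/\lambda$. The density bound gives $E\min(1,|Q-q|)\le C\mu^{-1/2}$, and Eq. 2 yields (c).

For (d), take $H=SZ_j$. By Eq. 4 and $E\Phi(Q-D)=1/4$,
$$E[\mu\langle H\rangle Z_{1,j}]=E[Z_{1,j}(S_1Z_{1,j}-H_J)\Phi(Q-D_1)]=\tfrac14ES+O(\sqrt u)\ge\tfrac15.$$
Bessel's inequality for the orthonormal family $(Z_{i,j})_{i\le\lambda}$ gives $\operatorname{Var}(\mu\langle H\rangle)\ge\lambda/25$. ∎

**Lemma 2.** *In every state, $Ex'_j=\rho_jx_j$ with $\rho_j\in[0,1)$, and $\rho_j>0$ if $x_j\ne0$. With $g=8e^{2\tau^2}h\sigma^2$, uniformly in the state,*
$$1-\rho_j=a_jg+O(\sigma^2\sqrt u),\qquad E\langle\log S\rangle=-bg+O(u).$$

**Proof:** Write $D=D^{\rm e}+D^{\rm o}$, where $D^{\rm o}=2\sigma Sa_jx_jZ_j$ and $D^{\rm e}$ is even in $Z_j$. Symmetrizing $Z_j$ in Eq. 2 gives $Ex_j'=\rho_jx_j$ with
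$$1-\rho_j=4a_j\sigma^2E\Big[S^2Z_j^2\int_{-1}^1|w'(D^{\rm e}+sD^{\rm o})|\,ds\Big]>0.\tag{5}$$
Since $w'(0)=-h$ and $|w''|\le1$, the first expansion follows.

We also have $Ex'_j=4E[X_jw(D)]$. Given $S$ and the other coordinates, $w(D)$ is a positive even function of $X_j$, and $X_j$ is Gaussian with mean $x_j$. So $Ex_j'$ has the sign of $x_j$. This gives $\rho_j>0$ for $x_j\ne0$, and $\rho_j\ge0$ in general by continuity.

Finally, $E\langle\log S\rangle=4\tau E[Nw(D)]=-4\tau hE[ND]+O(u)$, and $E[ND]=2\tau e^{2\tau^2}\sigma^2\operatorname{tr}A$. ∎

**Lemma 3.** *Every sequence of states with $\mu\to\infty$ has a subsequence along which*
$$\frac{(\sigma x,\sigma^2,1)}{\sigma|x|+\sigma^2+1}\to(\ell,\kappa,\nu),\qquad \langle H\rangle\to4E[H1\{\tilde Y\le\tilde q\}]\ \text{ in probability for each }H.$$
*Here $\tilde Y=2S\ell^\top AZ+\kappa S^2f(Z)+\nu\xi$, and $\tilde q$ is its first quartile.*

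**Proof:** The first limit exists by compactness. Dividing all values $D_i+\xi_i$ by $\sigma|x|+\sigma^2+1$ preserves the ranking. The limit $\tilde Y$ has no atoms and its support is an interval. Thus the empirical quartile converges to $\tilde q$, and the weak law of large numbers concludes. ∎

By Eq. 3, the moments of $(x'-x)/\sigma$ and $(\sigma'/\sigma)^{\pm1}$ converge along the same subsequence.

**Lemma 4.** *Let $\eta>0$. Assume that the limit of $\sigma'/\sigma$ in Lemma 3 is less than $1$ whenever $\ell=0$ and $\kappa\ge\eta\nu$. Then there are $\delta\in(0,1]$, $c$ and $\bar\mu$ such that $V_\delta=|x|^2+\delta\sigma^2$ satisfies*
$$EV_\delta'\le V_\delta-c\sigma^2\qquad\text{whenever }V\ge\eta\text{ and }\mu\ge\bar\mu.$$
*For log-averaging, the assumption holds for every $\eta>0$.*

**Proof:** Consider states with $V\ge\eta$ and $\mu$ large. There are $K,c_1>0$ such that $E\sigma'^2\le(1-c_1)\sigma^2$ when $\sigma\ge K|x|$. Otherwise, a sequence with $|x|/\sigma\to0$ and $\mu\to\infty$ would contradict the assumption.

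We claim that $|x|^2-|Ex'|^2\ge c_2\sigma^2$ when $\sigma\le K|x|$. By Lemma 2, the left side is at least $a_d^{-1}\sum_ja_j(1-\rho_j)x_j^2$. For small $u$, the claim follows from $1-\rho_j\ge c\sigma^2$ and $|x|^2\ge\eta/(1+K^2)$.

For $u$ bounded below, any limit in Lemma 3 has $\kappa\le K|\ell|$ and $|\ell|^2+\kappa^2\ge c\nu^2$, so $\ell\neq0$. Split $\tilde Y=Y^{\rm o}+Y^{\rm e}$ with $Y^{\rm o}=2S\ell^\top AZ$. The symmetry $Z\mapsto-Z$ gives
$$\frac{\sum_ja_j(1-\rho_j)x_j^2}{\sigma|x|}\to-\frac2{|\ell|}E[Y^{\rm o}1\{\tilde Y\le\tilde q\}]=\frac1{|\ell|}E\big[|Y^{\rm o}|1\{|\tilde q-Y^{\rm e}|<|Y^{\rm o}|\}\big].$$
This is clearly positive if $\nu>0$. If $\nu=0$, it is positive because the selected values of $SZ$ form a half-space or an ellipsoid not centered at $0$. Since $\sigma|x|\ge\sigma^2/K$, the claim follows.

Lemma 3 also shows that $E|x'-Ex'|^2=o(\sigma^2)$ uniformly as $\mu\to\infty$. We always have $|Ex'|\le|x|$ and $E\sigma'^2\le C\sigma^2$. It remains to take $\delta=\min(1,c_2/(2C))$ and then $\bar\mu$ large.

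For the last assertion, let $\ell=0$ and $\kappa>0$. The selection probability is then strictly decreasing in $N$, so $E[N1\{\tilde Y\le\tilde q\}]<0$. ∎

### 2.2 Log-averaging cannot reach the optimal regret

**Definition.** A run *diverges* if $V_n\to\infty$. As in [2], the *slope* of a run is $\limsup_n\log f(x_n)/\log T_n$.

**Theorem 1 (exact regret of TBPSA).** *Consider TBPSA with any $\tau$, $L$, $\mu_{\min}$ and initial state, and with either test. Put*
$$\gamma=\frac{a_1}{\tau^2\operatorname{tr}A},\qquad\alpha=\frac{\min(\gamma,4)}{3+2\min(\gamma,1)}.$$

*(i) Almost every non-diverging run has slope $-\alpha$ and satisfies*
$$\sigma_n^2\asymp1/n,\qquad T_n\asymp n^{3+2\min(\gamma,1)},\qquad\limsup_n T_n^{\alpha}f(x_n)>0.$$
*If $\gamma<4$, it satisfies $f(x_n)\asymp T_n^{-\alpha}$.*

*(ii) Almost every diverging run has $\limsup_n f(x_n)=\infty$. Divergence has probability zero once $\mu_{\min}$ exceeds a constant depending only on $A$ and $\tau$. For any $\mu_{\min}$, its probability is less than $1$ and tends to $0$ as $\sigma_0\to0$.*

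Since $\alpha\le4/5$, we obtain the following.

**Corollary (TBPSA never satisfies Eq. 1).** *For all parameters, the event $f(x_n)=o(T_n^{-4/5})$ has probability zero. On the sphere, non-diverging runs almost surely have the following regret.*

| $\tau$ | $1$, as in [7] | $1/\sqrt d$ | $1/\sqrt{2d}$ |
|---|---|---|---|
| order of $f(x_n)$ | $T_n^{-1/(3d+2)}$ | $T_n^{-1/5}$ | $T_n^{-2/5}$ |

*On a general quadratic, they beat the exponent $1/2$ if and only if $\gamma>5/2$.*

The proof uses three lemmas. Constants in this subsection may depend on $L$ and $\mu_{\min}$.

We first describe the expected progress. Let $V_\omega=\omega_0\sigma^2+\sum_j\omega_jx_j^2$, with fixed positive weights. Both $V$ and the mean fitness $EY=f(x)+e^{2\tau^2}\sigma^2\operatorname{tr}A$ have this form. For small $u$,
$$V_\omega'-V_\omega=-\Delta+\mathcal R,\qquad cu\le\Delta\le Cu,\qquad|E\mathcal R|\le C\sqrt u/\mu,\qquad E|\mathcal R|\le C\sqrt{u/\mu}.\tag{6}$$
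To see this, write $x_j'=\rho_jx_j+\varepsilon_j$ and $\langle\log S\rangle=\bar s+\varepsilon_0$, with centered errors, and take
$$\Delta=\omega_0\sigma^2(1-e^{2\bar s})+\sum_j\omega_j(1-\rho_j^2)x_j^2,$$
$$\mathcal R=\omega_0\sigma^2e^{2\bar s}(e^{2\varepsilon_0}-1)+\sum_j\omega_j(2\rho_jx_j\varepsilon_j+\varepsilon_j^2).$$
Lemmas 1(a) and 2 bound $\Delta$. Lemma 1(b), Eq. 3 and $|e^{2\varepsilon}-1-2\varepsilon|\le2\varepsilon^2e^{2|\varepsilon|}$ bound $\mathcal R$.

The first lemma says that the test pulls $\mu$ towards $u^{-2}$.

**Lemma 5.** *Conditionally on the state at the start of a block with $u$ small enough,*
$$E(\mu^+)^{-2}\le\tfrac34\mu^{-2}+Cu^4,\qquad E(\mu^+)^2\le\tfrac34\mu^2+Cu^{-4}.$$

**Proof:** Take any sequence of states with $u\to0$. By Eq. 3, $u_n=O_P(u)$ throughout the block. Eq. 6 for the mean fitness, together with $\|D\|_2\le C\sqrt u$, gives
$$\sqrt\lambda(\bar Y_{\rm first}-\bar Y_{\rm last})=\sqrt\lambda(\bar\xi_{\rm first}-\bar\xi_{\rm last})+\sqrt\lambda\,\Sigma+O_P(\sqrt u).$$
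Here $\Sigma=O_P(u)$, and $\Sigma\ge cu$ with probability tending to $1$. The sample standard deviations of $Y$ and $\xi$ differ by $O_P(\sqrt u)$.

If $\mu u^2\to0$, then $t$ differs by $o_P(1)$ from a Student variable with $2\lambda-2\ge6$ degrees of freedom. Such a variable exceeds $1.99$ in absolute value with probability less than $0.1$. So there is $\epsilon>0$ such that, when $\mu u^2\le\epsilon$, progress is declared with probability at most $0.11$. In that case $E(\mu/\mu^+)^2\le\frac14+0.44<\frac34$. Otherwise $(\mu^+)^{-2}\le4u^4/\epsilon^2$.

If $\mu u^2\to\infty$, then $t\to+\infty$ in probability and $\mu\to\infty$, so $E(\mu^+/\mu)^2\to2^{-1/2}<\frac34$. Hence there is $K$ such that $E(\mu^+)^2\le\frac34\mu^2$ when $u$ is small and $\mu u^2\ge K$. Otherwise $(\mu^+)^2\le4K^2u^{-4}$. ∎

Let $\mathcal G$ be the event $\sum_n(u_n+1/\mu_n)<\infty$.

**Lemma 6.** *For all $R,\epsilon>0$ there is $s\in(0,1]$ such that $P_m(\mathcal G)\ge1-\epsilon$ whenever $V_m\le R$ and $\sigma_m\le s$.*

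**Proof:** Let $\zeta$ be the first $n\ge m$ with $u_n>\bar u$, where $\bar u$ is a small constant. Fix a horizon $n_1$. Let $U$ and $I$ be the conditional expectations of $\sum u_n$ and $\sum1/\mu_n$ over $m\le n<\min(\zeta,n_1)$. Eq. 6 for $V$ gives
$$cU\le R+C\sqrt{\bar u}\,I.$$
Let $I'$ be the part of $I$ coming from block starts. Lemma 5 and Jensen's inequality give $E(1/\mu^+)\le\frac78\mu^{-1}+Cu^2$. Hence $I'\le1+\frac78I'+CU$, and $I\le L+LI'\le C(1+U)$. For small $\bar u$ we obtain $U+I\le C(1+R)$, uniformly in $n_1$.

Eq. 6 and $2\sqrt{u/\mu}\le u+1/\mu$ now bound $E_m\sup_{m\le n\le\zeta}V_n$ by $C(1+R)$. By Lemmas 1 and 2, up to time $\zeta$, $\log(\sigma_n/\sigma_m)$ is at most $C\sum u_k$ plus a martingale of total variance at most $C(1+R)$. Markov's and Doob's inequalities give $K=K(R,\epsilon)$ such that $\sup_{m\le n\le\zeta}u_n\le Ks^2$ with probability at least $1-\epsilon$.

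If $Ks^2\le\bar u$, this event forces $\zeta=\infty$. The bound on $U+I$ shows that $\mathcal G$ holds almost surely on $\{\zeta=\infty\}$. ∎

The next lemma excludes lucky cancellations. It is in the spirit of Pemantle's nonconvergence argument [14].

**Lemma 7.** *Let $(M_n)$ be a martingale whose increments have conditional variances $v_n$ and conditional fourth moments $w_n$. Let $s\in\mathbb R$, and let either $n'=2n$ for all $n$ or $n'=\infty$ for all $n$. The following event has probability zero:*
$$w_n=O(v_n^2),\qquad\sum_{n\le k<n'}v_k\asymp n^s,\qquad M_{n'}^2=o(n^s).$$

**Proof:** Fix an integer $K$. Let $\mathcal E_n$ be the event that $w_k\le Kv_k^2$ for all $k\ge n$, that the sum lies in $[n^s/K,Kn^s]$, and that $M_{n'}^2\le n^s/(4K)$.

Let $W$ be the sum of the increments $M_{k+1}-M_k$, $n\le k<n'$, for which $w_k\le Kv_k^2$ and $v_n+\dots+v_k\le Kn^s$. These conditions are predictable. Hence $\operatorname{Var}_nW\ge n^sP_n(\mathcal E_n)/K$, and Rosenthal's inequality gives $E_nW^4\le C_Kn^{2s}$.

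On $\mathcal E_n$, $W$ is within $\sqrt{n^s/(4K)}$ of $-M_n$, which is known at time $n$. For a conditionally independent copy $\tilde W$, the Cauchy–Schwarz inequality gives
$$\frac2KP_n(\mathcal E_n)\le n^{-s}E_n(W-\tilde W)^2\le\frac1K+C_K\sqrt{1-P_n(\mathcal E_n)}.$$
So $P_n(\mathcal E_n)$ is bounded away from $1$. By (M2), $\bigcap_{n\ge m}\mathcal E_n$ is null for every $m$. Take the union over $m$ and $K$. ∎

**Proof of the theorem:**

*Step 1: almost every non-diverging run belongs to $\mathcal G$.* Suppose $V_m\le R$. Take $s$ from Lemma 6, for $\epsilon=1/2$ and the bound $(2\sqrt R+1)^2+1$. Apply Lemma 4 with $\eta=s^2$, and stop when first $\sigma_n\le s$ or $\mu_n<\bar\mu$. Until then, $V_\delta$ decreases by at least $cs^2$ per generation in conditional mean. So the stopping time is almost surely finite, and at that time $V_\delta\le4R$ with probability at least $3/4$.

If then $\sigma_n\le s$, Lemma 6 applies. Otherwise there are fewer than $4\bar\mu$ offspring and $\sigma_n\le2\sqrt{R/\delta}$. With probability bounded below, all offspring have $\sigma_nS_{n,i}\le s$ and $|Z_{n,i}|\le1$, and Lemma 6 applies one generation later.

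Thus $P_m(\mathcal G)\ge c(R)>0$ whenever $V_m\le R$, and (M2) concludes. In Steps 2 to 5, all statements hold almost surely on $\mathcal G$.

*Step 2: the step-size.* We compensate the martingale of [7] for selection. Let $\theta_n=\sum_{k<n}g_k$. The increments of $\log\sigma_n+b\theta_n$ have conditional mean $O(u_n)$ and conditional variance $O(1/\mu_n)$. By (M1), this sequence converges.

So $g_n\asymp\sigma_n^2\asymp e^{-2b\theta_n}$. Since $g_n\to0$, we get $e^{2b\theta_{n+1}}-e^{2b\theta_n}\asymp1$. Therefore $\sigma_n^2\asymp e^{-2b\theta_n}\asymp1/n$.

*Step 3: the parent.* Put $\gamma_j=a_j/b$. For $n\ge1$ we have $x_{n,j}\ne0$ almost surely, so we can define
$$\Pi_{n,j}=\prod_{1\le k<n}\rho_{k,j},\qquad M_{n,j}=x_{n,j}/\Pi_{n,j}.$$
By Lemma 2, $M_{n,j}$ is a martingale and $\log\rho_{n,j}=-a_jg_n+O(u_n)$. Hence $\Pi_{n,j}^2\asymp n^{-\gamma_j}$. By Lemma 1, the conditional moments of the increments satisfy
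$$v_{n,j}\asymp n^{\gamma_j-1}/\mu_n,\qquad w_{n,j}=O(v_{n,j}^2).\tag{7}$$

Fix $s$. On the event $\sum n^{s-1}/\mu_n<\infty$, the series $\sum n^{(s-\gamma_j)/2}(M_{n+1,j}-M_{n,j})$ converges by (M1). Summation by parts gives
$$x_{n,j}^2=O(n^{-s})\ \text{ if }\gamma_j\ge s,\qquad x_{n,j}=\Pi_{n,j}M_{\infty,j}+o(n^{-s/2})\ \text{ if }\gamma_j<s.\tag{8}$$
On $\mathcal G$ we may take $s=1$. This yields $V_n\asymp n^{-\beta}$ and $u_n\asymp n^{-1-\beta}$, where
$$\beta=\min\big(\{1\}\cup\{\gamma_j:\gamma_j<1,\ M_{\infty,j}\ne0\}\big).$$
There are finitely many possible values of $\beta$. We fix one, work on the corresponding event, and put $p=2+2\beta$.

*Step 4: the population.* For either sign, let $U_k=(\mu_{kL}/k^p)^{\pm1}$, and let $E_k$ now denote conditioning at generation $kL$. Lemma 5 shows that the adapted sequence $(E_kU_{k+1}^2-\frac45U_k^2)_+$ is bounded. Applying (M3) to $U_k^2/k^2$ gives $\sum U_k^2/k^2<\infty$.

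By (M1) and Kronecker's lemma, $\sum_{k\le K}(U_{k+1}-E_kU_{k+1})=o(K)$. Since $E_kU_{k+1}\le0.9\,U_k+O(1)$, we get $\sum_{k\le K}U_k=O(K)$. This proves the upper bounds in
$$\sum_{n\le k<2n}\mu_k\asymp n^{1+p},\qquad\sum_{n\le k<2n}\mu_k^{-1}\asymp n^{1-p}.\tag{9}$$
The lower bounds follow because the product of the two sums is at least $n^2$. In particular $T_n\asymp n^{1+p}$, and Eq. 8 holds for every $s<p$.

*Step 5: the exponent.* If $\gamma<p$, Eqs. 7 and 9 give $\sum_{k\ge n}v_{k,1}\asymp n^{\gamma-p}$. Lemma 7 with $n'=\infty$ then shows that $M_{\infty,1}\neq0$. Since $p>2$, this applies whenever $\gamma<1$. Hence $\beta=\min(\gamma,1)$, and $\gamma<p$ is equivalent to $\gamma<4$.

If $\gamma<4$, Eq. 8 with $\gamma<s<p$ gives $f(x_n)\asymp n^{-\gamma}\asymp T_n^{-\alpha}$.

If $\gamma\ge4$, then $p=4$ and $T_n\asymp n^5$. Eq. 8 gives $f(x_n)\le n^{-4+o(1)}$. Also $\sum_{n\le k<2n}v_{k,1}\asymp n^{\gamma-4}$, so Lemma 7 with $n'=2n$ gives $\limsup n^4f(x_n)>0$. This proves (i).

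*Step 6: divergence.* Apply Lemma 4 with $\eta=1$. A nonnegative supermartingale cannot tend to infinity, so almost every diverging run has $\mu_n<\bar\mu$ infinitely often. This is impossible if $\mu_{\min}\ge\bar\mu$.

When $\mu_n<\bar\mu$, the next parent is one of boundedly many points $x_n+\sigma_nW$. Each $W$ is the average of $SZ$ over a fixed set of offspring, and has one of finitely many absolutely continuous laws. For fixed $K$, therefore, $P_n(|x_{n+1}|\le K)\to0$ along these generations as $V_n\to\infty$. The conditional Borel–Cantelli lemma gives $\limsup f(x_n)=\infty$.

Finally, $V_n\to0$ on $\mathcal G$, so Step 1 and Lemma 6 give the remaining assertions. ∎

### 2.3 Arithmetic averaging can reach the optimal regret

We now consider arithmetic TBPSA. Write $z=(x,\sigma)$, and define the infinite-population update
$$\Gamma(z)=4E[(X,\sigma S)\,\Phi(q-D)].$$
We denote its last coordinate by $\Gamma_\sigma$. The implicit function theorem, applied to $E\Phi(q-D)=1/4$, shows that $\Gamma$ is smooth on $\mathbb R^d\times(0,\infty)$. By Lemma 1, on compact sets,
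$$E|z'-\Gamma(z)|^2\le C/\mu.\tag{10}$$
We need an attracting fixed point for every $A$ and $\tau$. It comes from three properties of weighted chi-square variables.

**Lemma 8.** *Let $W=\sum_jw_jZ_j^2$ with all $w_j>0$. Put $F(y)=P(W+\xi\le y)$ and $m(y)=E[W\mid W+\xi=y]$. For $s>1$, define $F_s$ and $m_s$ in the same way from $sW$.*

*(a) $F_s(y)/F(y)$ is nondecreasing in $y$.*

*(b) $m_s(y)>m(y)$ for $y\le0$.*

*(c) $E[(d-|Z|^2)1\{W+\xi\le y\}]>F(y)(1-2F(y))$ for $y\ge0$. This also holds with $\xi$ replaced by $0$, for $y>0$.*

**Proof:** Marginals of log-concave functions are log-concave [15], so $F$ is log-concave. Put $k(r)=\frac12\sum_je^{-r/(2w_j)}$. Then
$$\log Ee^{-\theta W}=\int_0^\infty(e^{-\theta r}-1)\frac{k(r)}r\,dr.$$
Scaling $W$ up increases $k$. So $sW$ has the law of $W+U$, with $U\ge0$ independent and not identically zero. This is the classical self-decomposability of gamma laws. Thus $F_s(y)=EF(y-U)$, and log-concavity gives (a).

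Size-biasing $\chi_1^2$ gives $\chi_3^2$. Hence, with an independent $\chi_2^2$ and bounded $\phi$,
$$E[Z_j^2\phi(W)]=E\phi(W+w_j\chi^2_2),\qquad E[W\phi(W)]=\int_0^\infty k(r)E\phi(W+r)\,dr.\tag{11}$$

For (b), let $p=F'$ and $v(y)=\operatorname{Var}(W\mid W+\xi=y)$. Differentiation gives
$$(\log p)'=m(y)-y,\qquad m'=v\ge0,\qquad(\log p)''=v-1.$$
We claim that $v<1$ on $(-\infty,0]$. The conditional law of $W$ is its original law tilted by $e^{yW-W^2/2}$, so $v(y)\to0$ as $y\to-\infty$. Suppose that $y\le0$ is the first point with $v(y)=1$.

Apply the second identity in Eq. 11 to $\phi(w)=\varphi(y-w)$ and to $\phi(w)=w\varphi(y-w)$. If $R$ has density proportional to $k(r)p(y-r)$ on $(0,\infty)$, we obtain
$$v(y)=m(y)\,E[R+m(y-R)-m(y)]\le m(y)\,ER.$$
Since $\log p$ is concave on $(-\infty,y]$, we have $\partial_r\log p(y-r)\le y-m(y)\le-m(y)$. As $k$ is strictly decreasing, the density of $R$ divided by $e^{-m(y)r}$ is strictly decreasing. So $ER<1/m(y)$ and $v(y)<1$, a contradiction.

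Thus $p'/p$ is strictly decreasing on $(-\infty,0]$. The logarithmic derivative of $Ep(y-U)$ is a weighted average of $(p'/p)(y-U)$, so it exceeds $(p'/p)(y)$. This is (b).

For (c), let $F^{(j)}$ be the distribution function of $\xi+\sum_{i\le j}w_iZ_i^2$. It is log-concave, and $F$ is a mixture of right shifts of $F^{(j-1)}$. Hence, for $r\ge0$,
$$\frac{F(y-r)}{F(y)}\le\frac{F^{(j-1)}(y-r)}{F^{(j-1)}(y)}.$$
By Eq. 11, and because $\chi_2^2$ is stochastically strictly larger than $\chi_1^2$,
$$E[Z_j^2\mid W+\xi\le y]\le\frac{EF^{(j-1)}(y-w_j\chi_2^2)}{F^{(j-1)}(y)}<\frac{F^{(j)}(y)}{F^{(j-1)}(y)}=:r_j\le1.$$
Finally, $\sum_j(1-r_j)\ge1-\prod_jr_j=1-F(y)/F^{(0)}(y)\ge1-2F(y)$. The same proof works without noise, with $F^{(0)}=1_{[0,\infty)}$. ∎

**Lemma 9.** *The map $\Gamma$ has a fixed point $z_*=(0,\sigma_*)$ with $\sigma_*>0$, and $\Gamma^n\to z_*$ uniformly on compact sets. The Jacobian at $z_*$ is diagonal, with entries in $[0,1)$. The assumption of Lemma 4 holds for every $\eta>\sigma_*^2$.*

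**Proof:** First take $x=0$, so that $D=\sigma^2S^2f(Z)$. Write $\Gamma_\sigma(0,\sigma)=G(\sigma)=\sigma\Lambda(\sigma)$. Then
$$\Lambda=4E[S\psi(S)],\qquad\psi(S)=P(D+\xi\le q\mid S),\qquad E\psi(S)=\tfrac14.$$
As $\sigma$ increases, $q$ increases from $\Phi^{-1}(1/4)<0$ to $\infty$. Also $\Lambda(0+)=ES>1$.

*If $q\le0$, then $\Lambda'<0$.* Differentiating $E\Phi(q-D)=1/4$ gives $\sigma q'=2E[D\mid D+\xi=q]$. It follows that
$$\sigma\Lambda'=-8E[\varphi(q-D)]\operatorname{Cov}(S,D\mid D+\xi=q).$$
By Lemma 8(b), $E[D\mid S,D+\xi=q]$ is strictly increasing in $S$. So the covariance is positive.

*If $q\ge0$, then $\Lambda<1$.* Differentiating the Gaussian density of $sZ$ in $s$, Lemma 8(c) becomes
$$-s\psi'(s)>\psi(s)(1-2\psi(s)).$$
The function $\psi_0(s)=1/(2+2s)$ satisfies this with equality. Since $S$ and $1/S$ have the same law, $E\psi_0(S)=E[S\psi_0(S)]=1/4$. So $\psi-\psi_0$ has mean zero, and its derivative is negative at each of its zeros. It therefore has exactly one zero $s_0$, and
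$$\Lambda-1=4E[(S-s_0)(\psi-\psi_0)(S)]<0.$$
The noise-free case of Lemma 8(c) gives $\Lambda(\infty)<1$ in the same way.

Thus $\Lambda-1$ changes sign at a single point $\sigma_*$, and $G'(\sigma_*)<1$. This also proves the assertion about Lemma 4.

*$G$ is nondecreasing.* Indeed, $G(\sigma)$ is the mean of $r$ under the log-normal density of $\sigma S$, reweighted by $P(r^2f(Z)+\xi\le q)$. Increasing $\sigma$ multiplies the first factor by an increasing function of $r$. It also increases $q$, which by Lemma 8(a) multiplies the second factor by a nondecreasing function of $r$.

Now let $x$ be arbitrary. The proof of Lemma 2, with $q$ in place of $Q$, gives $\Gamma_j(z)=\rho_j(z)x_j$, with $\rho_j$ continuous and in $[0,1)$. Since $\Gamma_\sigma$ is even in $x$, the Jacobian is as stated.

Along an orbit, $|x|$ does not increase. Uniformly for bounded $x$, $\Gamma_\sigma/\sigma$ tends to $ES>1$ as $\sigma\to0$, and to $\Lambda(\infty)<1$ as $\sigma\to\infty$. So the orbit stays in a compact set. There the $\rho_j$ are bounded away from $1$, and $x\to0$.

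By monotonicity of $G$, the upper limit $\bar\sigma$ of the step-sizes satisfies $\bar\sigma\le G(\bar\sigma)$, so $\bar\sigma\le\sigma_*$. Likewise the lower limit is at least $\sigma_*$. Convergence is uniform on compact sets because $\Gamma$ is continuous and contracts near $z_*$. ∎

The next lemma is a locally uniform form of the central limit theorem for induced order statistics [5].

**Lemma 10.** *As $z\to z_*$ and $\mu\to\infty$, the vector $\sqrt\mu\,(\sigma'-\Gamma_\sigma(z),\ \bar Y-EY)$ converges in law to a centered Gaussian vector. Its first coordinate has positive limiting variance.*

**Proof:** Let $s=E[S\mid D+\xi=q]$ and $\phi_y=(S-s)1\{D+\xi\le y\}$. Let $\hat E$ be the average over all offspring, and let $\hat q$ be the $\mu$-th smallest value of $D_i+\xi_i$. Then
$$\sigma'-\Gamma_\sigma(z)=4\sigma\big(\hat E\phi_{\hat q}-E\phi_q\big).$$
As in Lemma 1, $\hat q-q=O_P(\mu^{-1/2})$. The function $y\mapsto E\phi_y$ has a bounded second derivative and zero derivative at $q$. So it changes by $O_P(1/\mu)$ between $q$ and $\hat q$. Symmetrization, followed by Doob's inequality along the sorted sample, gives
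$$\lambda\,E\sup_{|y-q|\le\epsilon}\big|(\hat E-E)(\phi_y-\phi_q)\big|^2\le C\,E[(S-s)^21\{|D+\xi-q|\le\epsilon\}]\le C\epsilon.$$
Hence $\sigma'-\Gamma_\sigma(z)=4\sigma(\hat E-E)\phi_q+o_P(\mu^{-1/2})$. Lyapunov's central limit theorem applies to $(\phi_q,Y)$, and $\phi_q$ is not constant at $z_*$. ∎

**Theorem 2 (arithmetic TBPSA has optimal regret).** *For every $A$ and $\tau$ there is $L_0$ with the following property. If $L\ge L_0$ and $\mu_{\min}$ exceeds a constant depending only on $A,\tau,L$, then from every initial state arithmetic TBPSA satisfies*
$$\lim_{K\to\infty}\ \sup_{n\ge1}P\big(f(x_n)>K/T_n\big)=0.$$
*Moreover, there is $C$ such that almost surely $f(x_n)\le(\log T_n)^C/T_n$ for all large $n$.*

**Proof:** By Lemma 9, there are $\rho<1$ and a closed ball $B\subset\mathbb R^d\times(0,\infty)$, centered at $z_*$, on which $|\Gamma(z)-z_*|\le\rho|z-z_*|$. A *confined run* starts in $B$ at the beginning of a block and is projected onto $B$ after every generation. Steps 1 to 3 concern confined runs.

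Put $y=\sqrt\mu\,|z-z_*|$, and assume $\rho^L\le1/4$. Iterating Eq. 10 and using $\mu^+\le2\mu$, its value $y^+$ at the next block start satisfies
$$E(y^+)^2\le2(\rho^Ly+C)^2\le y^2/4+C_1.\tag{12}$$
The constant $C_1$ depends on neither $L$ nor $\mu_{\min}$. The same iteration gives $\sup_nEy_n^2<\infty$.

*Step 1: the test doubles the population often enough.* Fix $L$. Consider a block starting with bounded $y$, and let $\mu\to\infty$. The probability of a projection tends to $0$. Put $s_n=\sqrt\mu(\sigma_n-\sigma_*)$ and $\vartheta=G'(\sigma_*)\in[0,\rho]$, and let $m_*$ be the mean fitness at $z_*$. By Lemmas 9 and 10,
$$s_{n+1}=\vartheta s_n+\varepsilon_n+o_P(1),\qquad\sqrt\mu(\bar Y_n-m_*)=c_*s_n+\varepsilon_n'+o_P(1).$$
Here $c_*=2e^{2\tau^2}\sigma_*\operatorname{tr}A$. The pairs $(\varepsilon_n,\varepsilon'_n)$ converge jointly to independent copies of the vector in Lemma 10.

Let $s$ be the initial value of $s_n$. In the limit, $\sqrt\mu(\bar Y_{\rm first}-\bar Y_{\rm last})$ is $c_*(1-\vartheta^{L-1})s$ plus a centered Gaussian, and the denominator of $t$ is a positive constant. So a block starting with $\sigma\le\sigma_*$ doubles the population with probability at least $\frac12-o(1)$.

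In the same limit, the final value of $s_n$ is $\vartheta^Ls$ plus a centered Gaussian whose variance is bounded below independently of $L$. So the next block starts with $\sigma\le\sigma_*$ with probability at least $\frac12-C\rho^Ly-o(1)$.

Fix $K\ge2C_1$ with $\log_2(1+2C_1/K)\le1/64$. Consider six blocks starting with $y^2<4^6K$, and use hats for the values after them. By Eq. 12 and the two estimates above, each of the last five blocks doubles the population with probability at least $\frac14-C\rho^L-o(1)$. A block that does not double lowers $\log_2\mu$ by at most $\frac14+o(1)$. Taking $L$ large and then $\mu_{\min}$ large, we obtain
$$E\log_2(\hat\mu/\mu)\ge-\tfrac14+5\big(\tfrac14-\tfrac34\cdot\tfrac14\big)-C\rho^L-o(1)\ge\tfrac1{32}.\tag{13}$$

*Step 2: a contracting potential.* Let $\Psi=(y^2+K)/\mu=|z-z_*|^2+K/\mu$. Eq. 12 gives $E\hat y^2\le4^{-6}y^2+2C_1$. If $y^2\ge4^6K$, then
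$$E[\hat\Psi/\Psi]\le2^6(4^{-6}y^2+2K)/y^2\le3/64.$$
If $y^2<4^6K$, Jensen's inequality and Eq. 13 give $E\log_2(\hat\Psi/\Psi)\le-1/64$. In this case $\hat\Psi/\Psi$ is also bounded below by a positive constant and has bounded mean. Expanding in $r\in(0,\frac12]$ gives $E(\hat\Psi/\Psi)^r\le1-cr+Cr^2$.

So there are $r,\theta\in(0,1)$, independent of $\mu_{\min}$ once it is large, such that in both cases
$$E\hat\Psi^r\le\theta\Psi^r.\tag{14}$$

*Step 3: the regret of a confined run.* Count generations from its start. We have $1/\mu\le\Psi/K$, the potential $\Psi$ is bounded on $B$, and $\mu$ changes by a factor at most $2^6$ in six blocks. Eq. 14 therefore gives, for $k\le n$,
$$E\mu_n^{-r}\le C\theta^{n/(6L)},\qquad E(\mu_k/\mu_n)^r\le C\theta^{(n-k)/(6L)}\Big(1+\sup_iEy_i^2\Big).\tag{15}$$
Since $r\le1$, summing over $k$ shows that $\sup_nE(T_n/\mu_n)^r<\infty$. Also $T_nf(x_n)\le a_d(T_n/\mu_n)y_n^2$. The Cauchy–Schwarz inequality gives
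$$\sup_nE\big(T_nf(x_n)\big)^{r/2}<\infty.$$
This proves the first assertion for confined runs. By the Borel–Cantelli lemma, eventually $T_nf(x_n)\le n^{4/r}$ and, using Eq. 15, $T_n\ge e^{cn}$. This proves the second.

A projection at generation $n$ requires an error in Eq. 10 larger than $1-\rho$ times the radius of $B$. The probability that a projection ever occurs is thus at most
$$C\sum_nE\mu_n^{-1}\le C\mu_{\min}^{r-1}\sum_n\theta^{n/(6L)}.$$
This is at most $1/2$ for large $\mu_{\min}$.

*Step 4: the true run is eventually confined.* Any limit in Lemma 3 with $\sigma\to0$ has $\kappa=0$. Given $S$, the variable $\tilde Y$ is then a centered Gaussian whose variance is nondecreasing in $S$, and $\tilde q<0$. So the selection probability is nondecreasing in $S$, and the limit of $\sigma'/\sigma$ is at least $ES>1$. Hence there is $s_0>0$ such that, for all $x$,
$$E(1/\sigma')\le(1-c)/\sigma\qquad\text{when }\sigma\le s_0\text{ and }\mu\text{ is large}.$$

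Take $V_\delta$ from Lemma 4 with $\eta>\sigma_*^2$. In every state, $EV_\delta'\le V_\delta+C\sigma^2$ and $E(1/\sigma')\le C/\sigma$. For large $\mu_{\min}$, the drift of $V_\delta+\epsilon/\sigma$ is therefore at most:

- $-c\epsilon/s_0$, if $V\ge\eta$ and $\sigma\le s_0$;
- $-cs_0^2+C\epsilon/s_0$, if $V\ge\eta$ and $\sigma>s_0$;
- $Cs_1^2-c\epsilon/s_1$, if $\sigma<s_1\le s_0$.

Choose $\epsilon$ and then $s_1$ so that all three bounds are negative. The run then visits the compact set $\{V\le\eta,\ \sigma\ge s_1\}$ infinitely often, almost surely.

Start from such a visit. By Lemma 9 and Eq. 10, if $\mu_{\min}$ is large, the run is in $B$ at some block start within a bounded number of generations, with probability at least $1/2$. By Step 3, it then stays in $B$ forever with probability at least $1/2$.

By (M2), the run almost surely stays in $B$ from some block start on. So the probability that it coincides with the confined run started at block $k$ tends to $1$ as $k\to\infty$. The budget spent before block $k$ is bounded, so both assertions carry over from confined runs. ∎

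## 3 Conclusion

Population control can give a self-adaptive ES the optimal regret on every noisy positive definite quadratic, as Hellwig and Beyer predicted. TBPSA does not have this property. Log-averaging makes its log step-size a martingale on plateaus, but near a noisy optimum it leaves nothing to offset the selection of small mutations. The resulting exponent is $\min(\gamma,4)/(3+2\min(\gamma,1))$, whatever the fixed window length. The upward bias of the arithmetic mean offsets selection at exactly one step-size, and this restores the rate $1/T$.

### Further work

We have not excluded divergence of TBPSA for small $\mu_{\min}$, although the corollary holds regardless. The thresholds in Theorem 2 are not explicit, and the exponent of arithmetic TBPSA with short windows remains to be determined. Covariance adaptation and non-Gaussian noise are also open.

## References

[1] S. Astete-Morales, M.-L. Cauwet, O. Teytaud. Evolution strategies with additive noise: a convergence rate lower bound. FOGA, 2015.

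[2] S. Astete-Morales, M.-L. Cauwet, O. Teytaud. Analysis of different types of regret in continuous noisy optimization. arXiv:1607.06651, 2016.

[3] H.-G. Beyer. Mutate large, but inherit small! PPSN V, 1998.

[4] H.-G. Beyer, M. Hellwig. Analysis of the pcCMSA-ES on the noisy ellipsoid model. GECCO, 689–696, 2017.

[5] P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics* 2, 1974.

[6] M.-L. Cauwet, O. Teytaud. Noisy optimization: fast convergence rates with comparison-based algorithms. arXiv:1604.08459, 2016.

[7] M.-L. Cauwet, O. Teytaud. Population control meets Doob's martingale theorems: the noise-free multimodal case. arXiv:2005.13970, 2020.

[8] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics* 38, 1967.

[9] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

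[10] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[11] N. Hansen. An analysis of mutative σ-self-adaptation on linear fitness functions. *Evolutionary Computation* 14, 2006.

[12] M. Hellwig, H.-G. Beyer. Evolution under strong noise: a self-adaptive evolution strategy can reach the lower performance bound – the pcCMSA-ES. PPSN XIV, 2016.

[13] M. Hellwig, H.-G. Beyer. On the steady state analysis of covariance matrix self-adaptation evolution strategies on the noisy ellipsoid model. *Theoretical Computer Science* 832, 2020.

[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.

[16] J. Rapin, O. Teytaud. Nevergrad: a gradient-free optimization platform. Software, 2018.

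[17] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[18] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[19] C. Touré, A. Auger, N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847, 2021.
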